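\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,braket}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Hin}{\mathcal{H}_{\mathrm{in}}}
\newcommand{\Hout}{\mathcal{H}_{\mathrm{out}}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
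\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of universal recovery in\\ approximate quantum error correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recovery map is universal if it works for a whole family of noise channels. Elimelech, Albert, and Barg (arXiv:2608.28962) proved that, for a code and a finite error set in finite dimensions, one recovery map corrects all channels controlled by the error set with worst-case entanglement fidelity $\calF\geq1-\zeta$, where $\zeta$ is the environment-leakage distance. Their proof rests on the continuity theorem for Stinespring dilations of completely positive maps.

We give a short proof that needs only elementary matrix algebra and one application of the minimax theorem. It yields the stronger bound $\calF^2\geq1-\zeta$, which for every $\zeta\in[0,1]$ is the best bound that depends on $\zeta$ alone. The argument writes the infidelity as a linear functional that is nonnegative on completely positive maps, so that the controlled family can be replaced by a single map. The same functional gives the known average-case guarantee for the error-set Petz map in a few lines.
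\end{abstract}

\section{Introduction}

In exact quantum error correction, the decoder does not need to know the noise channel. If a code satisfies the Knill--Laflamme conditions for a set of errors, then one recovery map reverses all channels built from linear combinations of those errors \cite{KL}. Approximate quantum error correction (AQEC) tolerates a small decoding error in exchange for better codes \cite{LNCY,CGS}. Its general criteria were first developed for one channel at a time \cite{SW,BK,Klesse,BO10,NM}, and the decoders they provide depend on that channel.

Elimelech, Albert, and Barg \cite{EABtheory} introduced an error-set model for AQEC. In this model, an error set $\calE$ \emph{controls} the channels whose Kraus operators are obtained from $\calE$ by a contractive coefficient matrix. In \cite{EAB} they showed that the model admits universal decoding. Their central result, \cite[Theorem~4]{EAB}, states that in finite dimensions a single recovery map has worst-case Bures error at most $\sqrt{\zeta}$ on all controlled channels, where $\zeta$ is the environment-leakage distance of the code and the error set. The proof, the only one we know of, is given in five steps in \cite[Appendix~C.1]{EAB}. It obtains two partial isometries from the continuity theorem for Stinespring dilations \cite{KSW1,KSW2}, assembles a decoder with three branches, and compares a dilation of the decoded channel with a dilation of the identity.

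The purpose of this note is to prove the theorem directly. We measure the error of a completely positive map by the weight that it moves off a purified input state. Every controlled channel is a summand of the map $\calM_{\calE}(X)=\sum_iE_iXE_i^\dag$, so its error is at most that of $\calM_{\calE}$, whatever the decoder and the input. The error is concave in the input, so by the minimax theorem we may choose the decoder after seeing the input. For a known input, a polar decomposition gives the decoder. The minimax theorem is the only result beyond basic linear algebra that we quote. In particular, we use neither Stinespring continuity, nor Uhlmann's theorem, nor any lemma of \cite{EABtheory,EAB}. The proof also improves the bound from $1-\calF_{\mathrm{wc}}\leq\zeta$ to $1-\calF_{\mathrm{wc}}^2\leq\zeta$, which is optimal among bounds in terms of $\zeta\in[0,1]$ alone.

Each ingredient has a precedent. The map $\calM_{\calE}$ and the use of contractivity to obtain uniform bounds are due to \cite{EABtheory,EAB}. The polar decoder for an error set appears in \cite{MTW,EAB}. For the Petz decoder and the maximally mixed input, our error functional occurs in \cite[Remark~1]{EAB}, and its monotonicity is implicit in the proof of \cite[Theorem~7]{EAB}. Its expression as a sum of variances follows from Schumacher's formula \cite{Schumacher}, and was used for pure inputs by Ng and Mandayam \cite[Theorem~6]{NM}. For a single channel, passing from fixed inputs to the worst case by minimax is a known device; see \cite{Tyson} and \cite[Sec.~IV]{BO11}. A minimax argument also underlies \cite{KSW1}. Our fixed-input estimate is of the type proved for channels in \cite{SW,Klesse}, and we obtain it by adapting the proof of the Powers--St{\o}rmer inequality \cite[Lemma~4.1]{PS}. What we add is the observation that monotonicity holds for every decoder and every input, so that minimax can be applied to the unnormalized map $\calM_{\calE}$, together with a fixed-input estimate that loses no constant.

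Section~\ref{sec:AQEC} recalls the definitions. Section~\ref{sec:universal} proves the existence theorems of \cite{EAB}; the main result is Theorem~\ref{th:wc}. Section~\ref{sec:Petz} derives the average-case guarantee for the error-set Petz map. (The separate worst-case estimates for that particular map in \cite[Sec.~4]{EAB} are not treated here.) Section~\ref{sec:example} shows that the bound of Theorem~\ref{th:wc} is sharp.

\section{Approximate quantum error correction}\label{sec:AQEC}

All Hilbert spaces are finite-dimensional. We write $L(\cdot)$ and $D(\cdot)$ for the linear operators and the density operators on a space, $\norm{\cdot}_p$ for the Schatten norms, and $[S]=\{0,\dots,S-1\}$. A channel is a completely positive (CP) map that preserves the trace. The diamond norm of a superoperator $\calB$ is $\norm{\calB}_\diamond=\sup_\omega\norm{(\id\otimes\calB)(\omega)}_1$, where $\omega$ ranges over the joint states of a reference system and the input.

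A code is a subspace $Q\subseteq\Hin$, with projector $P$ and orthonormal basis $\{\ket a\}_{a\in[K]}$. A recovery map is a channel $\calR:L(\Hout)\to L(Q)$. For a CP map $\calN:L(\Hin)\to L(\Hout)$, the composition $\calR\circ\calN$ is always restricted to $L(Q)$.

We purify $\rho\in D(Q)$ by $\ket{\psi_\rho}=\sum_a\ket a\otimes\sqrt\rho\ket a$ and put $\psi_\rho=\ket{\psi_\rho}\bra{\psi_\rho}$. For a channel $\calT$ on $L(Q)$, let
\[
f_\rho(\calT)=\bra{\psi_\rho}(\id\otimes\calT)(\psi_\rho)\ket{\psi_\rho}.
\]
The worst-case entanglement fidelity and the channel fidelity between $\calT$ and the identity are
\[
\calF_{\mathrm{wc}}(\calT)=\min_{\rho\in D(Q)}\sqrt{f_\rho(\calT)},\qquad \calF_{\mathrm{ch}}(\calT)=f_{P/K}(\calT).
\]
As in \cite{EAB}, the corresponding errors are $d_{\mathrm{wc}}=\sqrt{1-\calF_{\mathrm{wc}}}$ and $d_{\mathrm{ch}}=\sqrt{1-\calF_{\mathrm{ch}}}$.

\subsection{The error-set model}

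An error set is a finite family $\calE=\{E_i\}_{i\in[S]}$ of operators $\Hin\to\Hout$. No normalization is assumed.

\begin{definition}[Controlled channels \cite{EABtheory}]
A channel is \emph{$\calE$-controlled} if it has Kraus operators $A_m=\sum_ic_{m,i}E_i$ such that $C=(c_{m,i})$ satisfies $\norm C_\infty\leq1$. The set of these channels is denoted by $\mathscr N(\calE)$.
\end{definition}

Expanding the Kraus sum shows that the map with coefficient matrix $C$ is
\begin{equation}\label{eq:MG}
\calM_G(X):=\sum_{i,j}G_{j,i}E_iXE_j^\dag,\qquad G=C^\dag C.
\end{equation}
Conversely, every $G\succeq0$ arises in this way, with $C=\sqrt G$. Thus $\calM_G$ is CP for all $G\succeq0$, and $\mathscr N(\calE)$ consists of the trace-preserving maps $\calM_G$ with $0\preceq G\preceq I$. The choice $G=I$ gives the map $\calM_{\calE}$ of the introduction.

\begin{definition}[The two distances \cite{EABtheory}]
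For a complex $S\times S$ matrix $\lambda$, let
\[
\calB_\lambda(X)=\sum_{k,l}\tr\big((PE_l^\dag E_kP-\lambda_{k,l}P)X\big)\ket k\bra l .
\]
Let $A_{\s{QEC}}=\sum_{k,l}PE_k^\dag E_lP\otimes\ket k\bra l$, viewed as an operator on $Q\otimes\C^S$. The \emph{environment-leakage distance} and the \emph{Knill--Laflamme Hellinger distance} are, respectively,
\[
\zeta(\calE,Q)=\inf_\lambda\norm{\calB_\lambda}_\diamond,\qquad
\zeta_{\s H}(\calE,Q)=\frac1{\sqrt K}\min_{\lambda\succeq0}\norm{\sqrt{A_{\s{QEC}}}-I_Q\otimes\sqrt\lambda}_2 .
\]
\end{definition}

\section{Universal error-set recovery maps}\label{sec:universal}

Channel-dependent and universal decoding differ in the order of two optimizations.

\begin{definition}[Optimal errors]
With $\calR$ ranging over the recovery maps and $\calN$ over $\mathscr N(\calE)$, set
\[
\varepsilon^{\s{wc}}_{\s{opt}}(\calE,Q)=\sup_{\calN}\inf_{\calR}d_{\mathrm{wc}}(\calR\circ\calN),\qquad
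\varepsilon^{\s{wc}}_{\s{dec}}(\calE,Q)=\inf_{\calR}\sup_{\calN}d_{\mathrm{wc}}(\calR\circ\calN).
\]
Replacing $d_{\mathrm{wc}}$ by $d_{\mathrm{ch}}$ defines $\varepsilon^{\s{av}}_{\s{opt}}$ and $\varepsilon^{\s{av}}_{\s{dec}}$. All four are zero if $\mathscr N(\calE)$ is empty.
\end{definition}

We need the minimax theorem in the following basic form.

\begin{theorem*}[Minimax theorem; see \cite{Sion}]
Let $X$ and $Y$ be nonempty compact convex subsets of finite-dimensional real vector spaces. If $g:X\times Y\to\mathbb R$ is continuous, convex in $x$, and concave in $y$, then $\min_x\max_yg(x,y)=\max_y\min_xg(x,y)$.
\end{theorem*}

The recovery maps form a compact convex set. The average-case existence theorem follows at once. We include it for completeness, with the argument of \cite{EAB}.

\begin{theorem}[{\cite[Theorem~2]{EAB}}]\label{th:av}
For every code $Q$ and finite error set $\calE$ in finite dimensions, $\varepsilon^{\s{av}}_{\s{dec}}(\calE,Q)=\varepsilon^{\s{av}}_{\s{opt}}(\calE,Q)$.
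\end{theorem}

\begin{proof}
We may assume that $\mathscr N(\calE)$ is nonempty. By \eqref{eq:MG}, it is a linear image of $\{0\preceq G\preceq I\}$ intersected with an affine subspace, so it is compact and convex. The function $d_{\mathrm{ch}}(\calR\circ\calN)^2$ is affine in each of $\calR$ and $\calN$, and the minimax theorem applies.
\end{proof}

We now come to the main result, which contains \cite[Theorem~4]{EAB}.

\begin{theorem}\label{th:wc}
Let $\Hin$ and $\Hout$ be finite-dimensional, let $Q\subseteq\Hin$ be a code, and let $\calE=\{E_i\}_{i\in[S]}$ be a set of operators $\Hin\to\Hout$. Put $\zeta=\zeta(\calE,Q)$. There is a recovery map $\calR$ such that
\begin{equation}\label{eq:main}
1-\calF_{\mathrm{wc}}(\calR\circ\calN)^2\leq\zeta\qquad\text{for every $\calE$-controlled channel $\calN$.}
\end{equation}
In particular, $d_{\mathrm{wc}}(\calR\circ\calN)\leq\sqrt\zeta$ for all these channels, and so $\varepsilon^{\s{wc}}_{\s{dec}}(\calE,Q)\leq\sqrt\zeta$. If $\zeta\leq1$, then $\sqrt\zeta$ can be replaced by $\sqrt{1-\sqrt{1-\zeta}}$.
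\end{theorem}

\begin{proof}
The bounds on $d_{\mathrm{wc}}$ follow from \eqref{eq:main}, by $1-\calF_{\mathrm{wc}}\leq1-\calF_{\mathrm{wc}}^2$ and by $\calF_{\mathrm{wc}}\geq\sqrt{1-\zeta}$, respectively. We prove \eqref{eq:main}.

\medskip
\noindent\textbf{Step 1: Reduction to one noise map and one input.}
For $\rho\in D(Q)$ and a CP map $\calT$ on $L(Q)$ with Kraus operators $\{A_k\}$, define
\begin{equation}\label{eq:Delta}
\Delta_\rho(\calT):=\tr\big[(I-\psi_\rho)\,(\id\otimes\calT)(\psi_\rho)\big]
=\sum_k\Big(\tr(\rho A_k^\dag A_k)-|\tr(\rho A_k)|^2\Big).
\end{equation}
The first expression is nonnegative and linear in $\calT$, and it equals $1-f_\rho(\calT)$ when $\calT$ is a channel. The second is concave in $\rho$.

If $\calN=\calM_G$ is $\calE$-controlled, then $\calM_{\calE}-\calN=\calM_{I-G}$ is CP. Hence, for every recovery map $\calR$,
\begin{equation}\label{eq:dom}
1-f_\rho(\calR\circ\calN)=\Delta_\rho(\calR\circ\calN)\leq\Delta_\rho(\calR\circ\calM_{\calE}).
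\end{equation}
The right-hand side does not involve $\calN$. It is continuous, affine in $\calR$, and concave in $\rho$, so
\[
\min_{\calR}\max_\rho\Delta_\rho(\calR\circ\calM_{\calE})=\max_\rho\min_{\calR}\Delta_\rho(\calR\circ\calM_{\calE}).
\]
By \eqref{eq:dom}, it suffices to show that this number is at most $\zeta$. It is therefore enough to find, \emph{for each $\rho$ and each $\lambda$}, a recovery map with
\begin{equation}\label{eq:goal}
\Delta_\rho(\calR\circ\calM_{\calE})\leq\norm{\calB_\lambda}_\diamond .
\end{equation}

\medskip
\noindent\textbf{Step 2: Both sides in matrix form.}
Fix $\rho$ and $\lambda$, and let
\[
T=\sum_iE_i\sqrt\rho\otimes\bra i\;:\;Q\otimes\C^S\to\Hout .
\]
Since $\norm{\sqrt\rho}_2=1$, the $k$th summand in \eqref{eq:Delta} equals $\min_{z\in\C}\norm{A_k\sqrt\rho-z\sqrt\rho}_2^2$. So if $\calR$ has Kraus operators $\{R_r\}_{r\in[M]}$ and $J=\sum_rR_r\otimes\ket r$, then every $M\times S$ matrix $\mu$ satisfies
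\begin{equation}\label{eq:left}
\Delta_\rho(\calR\circ\calM_{\calE})\leq\sum_{r,i}\norm{R_rE_i\sqrt\rho-\mu_{r,i}\sqrt\rho}_2^2=\norm{JT-\sqrt\rho\otimes\mu}_2^2 .
\end{equation}
Every isometry $J:\Hout\to Q\otimes\C^M$ defines a recovery map in this way, because $J^\dag J=\sum_rR_r^\dag R_r$.

For the other side of \eqref{eq:goal}, compare matrix entries:
\[
\bra{a,k}(\id\otimes\calB_\lambda)(\psi_\rho)\ket{b,l}
=\bra b\sqrt\rho\,(PE_l^\dag E_kP-\lambda_{k,l}P)\sqrt\rho\ket a
=\bra{b,l}\big(T^\dag T-\rho\otimes\lambda^{\s T}\big)\ket{a,k}.
\]
Neither transposing nor taking the Hermitian part increases the trace norm. Writing $h$ for the Hermitian part of $\lambda^{\s T}$, we obtain
\begin{equation}\label{eq:right}
\norm{T^\dag T-\rho\otimes h}_1\leq\norm{\calB_\lambda}_\diamond .
\end{equation}

\medskip
\noindent\textbf{Step 3: Choosing the isometry.}
The following lemma connects \eqref{eq:left} with \eqref{eq:right}. Here $H_+$ denotes the positive part of a Hermitian operator $H$.

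\begin{lemma}\label{lem:matrix}
Let $\calX\subseteq\calX'$ and $\calY$ be finite-dimensional Hilbert spaces with $\dim\calX'\geq\dim\calY$. For every operator $T:\calX\to\calY$ and every Hermitian $H\in L(\calX)$, there is an isometry $J:\calY\to\calX'$ such that
\[
\norm{JT-\sqrt{H_+}}_2^2\leq\norm{T^\dag T-H}_1 .
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the projector onto the support of $H_+$, let $\Pi^\perp=I_{\calX}-\Pi$, and put
\[
A=\sqrt{\Pi T^\dag T\Pi},\qquad B=\sqrt{H_+},\qquad D=A-B,\qquad Z=T^\dag T-H .
\]
Since $\norm{T\Pi x}=\norm{Ax}$ for all $x$, the assignment $T\Pi x\mapsto Ax$ is well defined and extends to an isometry $J:\calY\to\calX'$. Then $JT-B$ equals $D$ on the range of $\Pi$ and $JT$ on its orthogonal complement, so
\[
\norm{JT-B}_2^2=\tr(D^2)+\tr(\Pi^\perp T^\dag T).
\]
The second term is at most $\tr(\Pi^\perp Z)$, because $\tr(\Pi^\perp H)\leq0$. For the first term, let $W=\sgn(D)$ with $\sgn(0)=0$, so that $W=\Pi W\Pi$. We have $\Pi Z\Pi=A^2-B^2=AD+DB$, and $|D|\succeq\pm D$. Therefore
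\[
\tr(WZ)=\tr(|D|A)+\tr(|D|B)\geq\tr(DA)-\tr(DB)=\tr(D^2).
\]
Thus $\norm{JT-B}_2^2\leq\tr\big((W+\Pi^\perp)Z\big)\leq\norm Z_1$, as $\norm{W+\Pi^\perp}_\infty\leq1$.
\end{proof}

Apply the lemma with $H=\rho\otimes h$ and $\calX'=Q\otimes\C^M$, where $M=\max\{S,\dim\Hout\}$. As a map into $\calX'$, the operator $\sqrt{H_+}$ equals $\sqrt\rho\otimes\mu$, where $\mu$ is $\sqrt{h_+}$ padded with zero rows. By \eqref{eq:left} and \eqref{eq:right}, the recovery map defined by $J$ satisfies
\[
\Delta_\rho(\calR\circ\calM_{\calE})\leq\norm{JT-\sqrt\rho\otimes\mu}_2^2\leq\norm{T^\dag T-\rho\otimes h}_1\leq\norm{\calB_\lambda}_\diamond ,
\]
which is \eqref{eq:goal}.
\end{proof}

\begin{remark}
The estimate of $\tr(D^2)$ is the argument of Powers and St{\o}rmer \cite{PS}. The projector $\Pi$ is there because the infimum defining $\zeta$ runs over all matrices $\lambda$, so $h$ need not be positive. The proof in \cite{EAB} passes instead to a canonical positive $\lambda$, at the cost of a factor of two. When $\calE$ is the Kraus set of one channel and $\lambda$ is a density matrix, the bound $1-\calF_{\mathrm{wc}}^2\leq\norm{\calB_\lambda}_\diamond$ for that channel already follows from \cite[Theorem~1]{BO10} and the Fuchs--van de Graaf inequality \cite{FvdG}.
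\end{remark}

\section{The error-set Petz recovery map}\label{sec:Petz}

The recovery map of Theorem~\ref{th:wc} is obtained as a minimizer, and we give no formula for it. In the average case there is only one input, and \eqref{eq:dom} and \eqref{eq:left} can be applied to an explicit decoder.

\begin{definition}[Error-set Petz map \cite{BK,EAB}]
Let $\Gamma=\calM_{\calE}(P)$. The recovery map $\calR^{\s{Petz}}$ has Kraus operators $R_r=PE_r^\dag\Gamma^{-1/2}$, $r\in[S]$, with the inverse taken on the support of $\Gamma$. It is completed to a channel by further Kraus operators that vanish on that support.
\end{definition}

The next theorem is due to \cite{EAB}, where it is proved by extending the single-channel computation of \cite{ZHLJ}. It includes the second assertion of \cite[Theorem~2]{EAB}, that some universal recovery map has average-case error at most $\zeta_{\s H}$.

\begin{theorem}[{\cite[Theorem~7]{EAB}}]\label{th:Petz}
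For $Q$ and $\calE$ as in Theorem~\ref{th:wc}, every $\calE$-controlled channel $\calN$ satisfies $d_{\mathrm{ch}}(\calR^{\s{Petz}}\circ\calN)\leq\zeta_{\s H}(\calE,Q)$.
\end{theorem}

\begin{proof}
Take $\rho=P/K$ in Step~2, so that $T^\dag T=A_{\s{QEC}}/K$ and $TT^\dag=\Gamma/K$. The completing Kraus operators annihilate every $E_iP$ and may be omitted from \eqref{eq:left}. The others give $J=T^\dag(TT^\dag)^{-1/2}$, and so $JT=\sqrt{T^\dag T}$ by the singular value decomposition. By \eqref{eq:dom} and \eqref{eq:left}, for every $\lambda\succeq0$,
\[
d_{\mathrm{ch}}(\calR^{\s{Petz}}\circ\calN)^2\leq\Delta_{P/K}(\calR^{\s{Petz}}\circ\calM_{\calE})\leq\frac1K\norm{\sqrt{A_{\s{QEC}}}-I_Q\otimes\sqrt\lambda}_2^2 .
\]
Minimizing over $\lambda$ proves the claim.
\end{proof}

\section{An example: erasure noise}\label{sec:example}

For small $\zeta$, the bound $\sqrt{1-\sqrt{1-\zeta}}$ is asymptotic to $\sqrt{\zeta/2}$, so Theorem~\ref{th:wc} gains a factor of $\sqrt2$ over \cite[Theorem~4]{EAB}. The erasure channel shows that nothing more can be gained in terms of $\zeta$ alone. Let $K\geq2$ and $p\in[0,1]$. Take $Q=\Hin=\C^K$ and $\Hout=Q\oplus\C\ket e$, and let $\calE$ consist of
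\[
E_i=\sqrt p\,\ket e\bra i\quad(i\in[K]),\qquad E_K=\sqrt{1-p}\;I_Q .
\]
Then $\calM_{\calE}$ is itself an $\calE$-controlled channel, which erases its input with probability $p$.

\begin{prop}
In this example $\zeta(\calE,Q)=p$, and every recovery map $\calR$ satisfies
\[
1-\calF_{\mathrm{wc}}(\calR\circ\calM_{\calE})^2\geq p\,(1-K^{-2}).
\]
Consequently, for each $p\in[0,1]$, both $\varepsilon^{\s{wc}}_{\s{opt}}$ and $\varepsilon^{\s{wc}}_{\s{dec}}$ have supremum $\sqrt{1-\sqrt{1-p}}$ over all finite-dimensional pairs $(\calE,Q)$ with $\zeta(\calE,Q)=p$.
\end{prop}

\begin{proof}
Here $\calB_\lambda(X)=pX+\tr(X)\big((1-p)\ket K\bra K-\lambda\big)$. The choice $\lambda=(1-p)\ket K\bra K$ gives $\zeta\leq p$. For every $\lambda$, the images of $\ket0\bra0$ and $\ket1\bra1$ under $\calB_\lambda$ differ by $2p$ in trace norm, so one of them has trace norm at least $p$. Hence $\zeta=p$.

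The channel $\calR\circ\calM_{\calE}$ is the sum of a CP map and the map $X\mapsto p\tr(X)\sigma$, where $\sigma=\calR(\ket e\bra e)$. Therefore, with $\rho=I_Q/K$,
\[
1-\calF_{\mathrm{wc}}(\calR\circ\calM_{\calE})^2\geq\Delta_\rho(\calR\circ\calM_{\calE})\geq p\,\big(1-\bra{\psi_\rho}(\rho\otimes\sigma)\ket{\psi_\rho}\big)=p\,(1-K^{-2}).
\]
Letting $K\to\infty$ gives the lower bound on both suprema, since $\varepsilon^{\s{wc}}_{\s{opt}}\leq\varepsilon^{\s{wc}}_{\s{dec}}$. Theorem~\ref{th:wc} gives the upper bound.
\end{proof}

\end{document}
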